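# The Price of Depth in Nested Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of nested inference grows with the depth of the nesting. Suppose that the combined log-likelihood of any $k$ consecutive queries is at most $\omega(k)$ in magnitude. For every concave $\omega$, we give an explicit *effective depth* that equals the logarithm of the optimal cost, up to a factor logarithmic in the true depth $D$. This reveals a sharp threshold for $\omega(k)=L(k/D)^H$. When $H>1/2$, a new estimator reaches error $\varepsilon$ using a number of program runs that is polynomial in $1/\varepsilon$ and independent of $D$, whereas nested rejection sampling needs $\exp(\Theta(D^{1-H}))$. When $H=1/2$, the optimal cost is superpolynomial but quasi-polynomial. When $H<1/2$, approximate inference is PSPACE-complete, even if every posterior is within a constant factor of its prior. The estimator and the lower bound on runs both come from a *linear* equation that determines the product of all the nested normalization constants.

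## 1 INTRODUCTION

Universal probabilistic programming systems allow one query to sample from the conditional distribution of another (Goodman et al., 2008). This is a natural way to describe agents who reason about each other, with one layer of nesting for each step of reasoning (Stuhlmüller and Goodman, 2014). Models of long interactions are therefore deep.

Rainforth (2018) formalized this construction as ***nested inference***. He showed that existing systems handled it inconsistently and gave consistent estimators based on nested Monte Carlo (Rainforth et al., 2018). Depth remained an obstacle. The cost of those estimators is exponential in the number of layers, and he noted that exact sampling by nested rejection also deteriorates exponentially. This leaves open whether the exponential cost belongs to the algorithms or to the problem.

Later work has mostly improved the dependence on accuracy. Unbiased estimators handle a single layer (Jacob et al., 2020; Deligiannidis et al., 2024). Syed and Wang (2023) recover the Monte Carlo rate for smooth nested expectations at any fixed depth, with a constant exponential in that depth. The closest positive result we know is by Beck et al. (2020), who obtain cost polynomial in the depth $D$ for nested expectations in which each layer contributes a nonlinearity of size $O(1/D)$. On the negative side, PSPACE-hardness is known for fully rational agents exchanging opinions on a network (Hązła et al., 2019) and for exact inference in a discrete language with functions (Holtzen et al., 2020). These results do not locate the boundary between easy and hard nesting.

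Our aim is to locate it. We classify programs by how quickly evidence can accumulate across consecutive layers, and we bound the optimal cost of every such class from both sides. Suppose, for example, that $k$ consecutive layers have a combined log-likelihood of at most $L(k/D)^H$ in magnitude. For fixed $L$ and fixed accuracy, the numbers of program runs are as follows.

| | Nested rejection | Best possible estimator |
|---|---|---|
| $1/2<H\le1$ | $\exp\Theta(D^{1-H})$ | $O(1)$ |
| $H=1/2$ | $\exp\Theta(\sqrt D)$ | between $\exp(c\log^2D)$ and $\exp(C\log^3D)$ |
| $0<H<1/2$ | $\exp\Theta(D^{1-H})$ | between $\exp(cD^{1-2H})$ and $\exp(CD^{1-2H}\log D)$ |

If the source code is available, the problem is in BPP in the first row and PSPACE-complete in the last. The threshold is caused entirely by nesting. In all three rows the unnested model has a likelihood between $e^{-L}$ and $e^L$, so ordinary importance sampling solves it.

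Our main tool is a linear equation for the nested posterior. We analyze it with a dyadic decomposition of the kind used in Young integration (Young, 1936) and in the Rademacher–Menshov inequality. To solve it, we adapt multilevel Monte Carlo (Giles, 2008), multilevel Picard iteration (see Beck et al., 2020), and the nesting of properly weighted samplers (Naesseth et al., 2015).

## 2 BACKGROUND

### 2.1 NESTED QUERIES

Consider the following recursive query, written in the style of Anglican.

```clojure
(defquery q [k prefix]
 (if (= k D)
  prefix
  (let [y (sample (prior k prefix))
        x (sample ((conditional q) (inc k) (conj prefix y)))]
   (observe (lik k x) (data k))
   x)))
```

Query $k$ receives $x_{1:k}$ and draws $x_{k+1}$ from a prior kernel. It then samples a complete trace $x=x_{1:D}$ from the conditional distribution of query $k+1$, and applies a likelihood $w_k(x)>0$. The variables take values in arbitrary standard Borel spaces. The kernels and likelihoods need only be measurable.

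Let $\mathbb E_k$ integrate out $x_{k+1:D}$ under the prior, and let $\Delta_k=\mathbb E_k-\mathbb E_{k-1}$. The posterior of query $k$ is $\pi_k(f)=\mathbb E_k[W_kf]$, where

$$W_D=1,\qquad Z_k=\mathbb E_k[w_kW_{k+1}],\qquad W_k=\frac{w_kW_{k+1}}{Z_k}.\tag{1}$$

Each $Z_k$ is an unknown function of $x_{1:k}$. We wish to estimate $\pi_0(g)$ for a given $g$ with $|g|\le1$.

This form also covers queries that make several nested calls, with $D$ bounding the number of calls in one forward execution. Number the calls by starting time, and let $x_{k+1}$ collect the choices made between the starts of calls $k$ and $k+1$. Calls that begin after call $k$ has returned form complete subtrees. The normalized weight of each such subtree has conditional mean one, so it does not affect $Z_k$ in (1).

### 2.2 EVIDENCE AND COST

Write $B_{s:t}=\prod_{k=s}^{t-1}w_k$ for the combined likelihood of consecutive layers. A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)\le1$. A program *has modulus $\omega$* if

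$$|\log B_{s:t}(x)|\le\omega(t-s)\quad\text{for all }s<t\text{ and all }x.\tag{2}$$

A linear modulus constrains only the individual layers. A sublinear one says that the layers partly cancel, as they do when agents have opposing preferences. A layer with a larger bounded log-likelihood can be split into several layers with no random choices between them.

A *run* either draws a prior continuation of a chosen prefix, or evaluates $g$ and all the $w_k$ at a chosen trace. Consider algorithms that know $D$, $\omega$ and $\varepsilon$, and that have root mean squared error at most $\varepsilon$ for every program with modulus $\omega$ and every $|g|\le1$. Let $Q(D,\omega,\varepsilon)$ be the least worst-case expected number of runs among them. We assume $D\ge2$ and $\varepsilon\le1/4$ throughout.

The natural baseline is nested rejection sampling, as in Church, where query $k$ accepts with probability $w_ke^{-\omega(1)}$. Its worst-case cost per sample is $\exp(\Theta(D\omega(1)))$, so it gains nothing from the cancellation in (2).

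## 3 NESTED INFERENCE AS A LINEAR PROBLEM

### 3.1 MOTIVATING EXAMPLE

Suppose query $k$ draws a fair coin $y=x_{k+1}\in\{\pm1\}$, and $x_{k+2}$ is ignored. For $|\varphi|\le1$ and $0<\eta\le1/8$, set

$$w_{k+1}=1-\eta y\varphi(x),\qquad w_k=1/w_{k+1}.$$

In an unnested model these two factors would cancel. Now suppose that $F=\pi_{k+2}(\varphi)$ depends only on $x_{1:k}$. Then (1) gives $Z_{k+1}=1-\eta yF$ and $Z_k=1/(1-\eta^2F^2)$, so

$$W_k=(1+\eta yF)\,W_{k+2}.\tag{3}$$

The coin has acquired mean $\eta F$, while the conditional law of the inner trace is unchanged. Two layers have thus taken a weak measurement of an inner *expectation* without disturbing it.

Independent measurements combine in quadrature, so about $\eta^{-2}$ of them are needed to double a small signal. This suggests that the exponent of the cost should be $D\eta^2$, instead of the $D\eta$ paid by rejection sampling.

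### 3.2 FORMALIZATION

Although (1) takes a reciprocal at every layer, the combined effect of these reciprocals is the solution of a linear equation. All proofs are in Appendix A.

**Theorem 1.** *Consider a program satisfying (2). Fix $s<t$ and an input $x_{1:s}$, and put $b_j=\pi_t(B_{j:t})$. The equation*

$$v=1-\sum_{j=s+1}^t\Delta_j\big((b_j-1)v\big)\tag{4}$$

*has an almost surely unique integrable solution $v=v(x_{s+1:t})$. It is positive and bounded, is proportional to $\prod_{k=s}^{t-1}Z_k^{-1}$, and satisfies $\mathbb E_sv=1$. Moreover, for bounded $f$,*

$$\pi_s(f)=\frac{\mathbb E_s[v\,\pi_t(B_{s:t}f)]}{\mathbb E_s[v\,b_s]}.\tag{5}$$

When $t=D$, the coefficients $b_j=B_{j:D}$ can be evaluated directly.

The terms in (4) are orthogonal martingale differences, which allows us to exploit cancellation. For a block of $t-s=\ell=2^J$ layers, define

$$\bar\omega=\min(\omega,1),\qquad\beta_i=\sqrt\ell\sum_{j=0}^{i-1}2^{-j/2}\bar\omega(2^j),\qquad0\le i\le J.$$

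**Lemma 1.** *Fix $x_{1:s}$. Draw $x_{s+1:t}$ from the prior, and then draw any further variables from a kernel given $x_{1:t}$. In this experiment, let $\mathbb E_j$ denote conditioning on $x_{1:j}$ and let $\|\cdot\|$ be the $L^2$ norm. Let $h_{s+1},\dots,h_t$ be random variables with $h_t=0$ and $|h_j-h_k|\le\kappa\bar\omega(|j-k|)$. Define*

$$\mathcal T_i\xi=\sum_{(a,a']}(\mathbb E_{a'}-\mathbb E_a)(h_{a'}\xi),\tag{6}$$

*where the sum is over the partition of $(s,t]$ into intervals of length $2^i$. Write $\mathcal T=\mathcal T_0$, so that $\mathcal T\xi=\sum_j\Delta_j(h_j\xi)$. Then*

$$\|\mathcal T-\mathcal T_i\|\le\kappa\beta_i,\qquad\|\mathcal T\|\le\kappa\beta_J.$$

## 4 THE COST OF DEPTH

By Lemma 1, equation (4) is a contraction on any block for which $\beta_J$ is small. Up to constants, the number of such blocks needed to cover the program is $1+N$, where $N$ is the ***effective depth***

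$$N=D\Bigg(\sum_{j=0}^{\lfloor\log_2D\rfloor}2^{-j/2}\,\bar\omega(2^j)\Bigg)^2.\tag{7}$$

### 4.1 AN ESTIMATOR THAT PAYS PER BLOCK

**Theorem 2.** *There is an absolute constant $C$ such that, for every modulus,*

$$Q(D,\omega,\varepsilon)\le D^{\,C(1+N+\log(1/\varepsilon))}.$$

*If $\omega(k)=L(k/D)^H$ with $1/2<H\le1$, then for a constant $C_H$ depending only on $H$,*

$$Q(D,\omega,\varepsilon)\le e^{C_H(1+N)}\,\varepsilon^{-C_H}.$$

The estimator is built from samplers whose weights can be refined on demand. Given such a sampler for the query just inside a block, we obtain one for the block's outermost query in three steps.

1. Solve (4) by iteration, evaluating small corrections on coarse partitions (6) with few samples.
2. Estimate the single normalization constant that remains in (5).
3. Resample among a fixed number of candidates, so that the variance of the weights does not grow from block to block.

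### 4.2 NO ESTIMATOR AVOIDS THE EFFECTIVE DEPTH

**Theorem 3.** *There are absolute constants $c,C>0$ such that $Q(D,\omega,1/4)\ge e^{cN}$ for every modulus with $N\ge C$. This holds even when all the $x_k$ are independent fair coins.*

The proof builds a block that doubles an inner signal by taking weak measurements at all dyadic scales at once. Their contributions add coherently, so the whole sum in (7) is needed, and not only its largest term.

**Corollary 1.** *Fix $L>0$, $0<H\le1$ and $\varepsilon\le1/4$. Let $\omega(k)=L(k/D)^H$ and $D\to\infty$. Then $Q$ obeys the bounds tabulated in Section 1. In particular, $Q$ is polynomially bounded in $D$ if and only if $H>1/2$.*

*For $H>1/2$ the dependence on $L$ is also sharp: $\log Q=\Theta(L^{1/H})$ uniformly over all sufficiently large $L\le D^H$.*

## 5 ACCESS TO THE SOURCE CODE

An inference engine might hope to escape Theorem 3 by analyzing the program. We therefore define a promise problem $\mathrm{NEST}(H,L)$. The prior is uniform on $\{\pm1\}^D$. The input consists of $D$, in unary, and Boolean circuits computing rational-valued $w_0,\dots,w_{D-1}$ and $g$. We are promised that (2) holds with $\omega(k)=L(k/D)^H$, that $|g|\le1$, and that $|\pi_0(g)|\ge2^{-10}$. The task is to find the sign of $\pi_0(g)$.

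**Theorem 4.** *Fix $L>0$. If $1/2<H\le1$, then $\mathrm{NEST}(H,L)$ is in promise-BPP. If $0<H<1/2$, it is PSPACE-complete, and it remains so under the further promise that $e^{-1}\le W_k(x)\le e$ for all $k$ and $x$.*

In the hard programs, each query draws one coin and makes one call. Every likelihood is $1+O(D^{-H})$, and the prior is a good proposal for every query on every input. If the $Z_k$ were known, rejection sampling would need a constant expected number of runs per sample. The difficulty therefore lies wholly in the conditional normalization.

## 6 CONCLUSIONS

We have shown that the worst-case cost of nested inference is governed by the effective depth (7), and that tractability ends at Hölder exponent $1/2$. For general moduli, including $H\le1/2$, a factor of $\log D$ remains between our upper and lower exponents. Our results also require bounded log-likelihoods, and the constants in the estimator are far too large for direct use. Developing a practical solver for (4) is a natural next step.

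## A PROOFS

### A.1 PROOF OF THEOREM 1

Since $\sum_j\Delta_jv=v-\mathbb E_sv$, equation (4) says that $\mathbb E_sv+\sum_j\Delta_j(b_jv)=1$. Applying $\mathbb E_s$ and each $\Delta_j$ shows that this is equivalent to

$$\mathbb E_sv=1,\qquad\Delta_j(b_jv)=0\quad(s<j\le t).\tag{8}$$

Let $u_j=\prod_{k=s}^{j-1}Z_k^{-1}$. It is bounded above and away from zero, and for $j>s$ it depends only on $x_{1:j-1}$. By (1),

$$u_tB_{j:t}W_t=u_jW_j\qquad(s\le j\le t).\tag{9}$$

Hence, for any integrable function $f$ of $x_{1:t}$,

$$\mathbb E_j[b_ju_tf]=u_j\,\mathbb E_j[W_jf].\tag{10}$$

With $f=1$, the right side is $u_j$, which does not depend on $x_j$. Thus $v=u_t/\mathbb E_su_t$ solves (8).

Conversely, suppose $u_tf$ solves (8) and $f$ depends only on $x_{1:j}$. Then (10) equals $u_jf$, so (8) forces $f$ to depend only on $x_{1:j-1}$, almost surely. Descending from $j=t$ shows that $f$ is constant, which gives uniqueness.

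Finally, (9) with $j=s$ gives $\pi_s(f)=\mathbb E_s[u_t\pi_t(B_{s:t}f)]$ for any bounded function $f$ of the trace. Dividing by the same identity for $f=1$ yields (5). ∎

### A.2 PROOF OF LEMMA 1

Let $(a,a'']$ range over the intervals of length $2^{j+1}$ in the partition, and let $a'$ be the midpoint. The contributions of the right halves cancel, so

$$(\mathcal T_j-\mathcal T_{j+1})\xi=\sum_{(a,a'']}(\mathbb E_{a'}-\mathbb E_a)\big((h_{a'}-h_{a''})\xi\big).$$

The operators $\mathbb E_{a'}-\mathbb E_a$ are orthogonal projections with mutually orthogonal ranges. There are at most $\ell2^{-j}$ terms, each of norm at most $\kappa\bar\omega(2^j)\|\xi\|$. Therefore

$$\|\mathcal T_j-\mathcal T_{j+1}\|\le\kappa\sqrt\ell\,2^{-j/2}\bar\omega(2^j).$$

Sum over $j<i$, and note that $\mathcal T_J=0$ because $h_t=0$. ∎

### A.3 PROOF OF THEOREM 2

**Blocks.** Let $\ell=2^J$ be the largest power of two not exceeding $\max\{1,D/(150^2(1+N))\}$. Then

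$$\omega(\ell)\le1,\qquad\beta_J\le1/150.\tag{11}$$

This is immediate for $\ell=1$. For $\ell>1$, it follows from $\beta_J+\bar\omega(\ell)\le\sqrt{\ell N/D}\le1/150$. Append innermost layers with $w_k=1$ until the depth is a multiple of $\ell$. The program now consists of $n=O(1+N)$ blocks.

We next choose $\Gamma\ge1$ and $\alpha\ge0$ such that, for every $\theta\in(0,1]$, some $i\in\{0,\dots,J\}$ satisfies

$$3\beta_i\le\theta,\qquad m:=\ell2^{-i}\le\Gamma\theta^{-\alpha}.\tag{12}$$

For a general modulus, take $i=0$, $\Gamma=D$ and $\alpha=0$.

In the case $H>1/2$, the terms of $\beta_J$ increase geometrically with ratio $2^{H-1/2}$, so $\beta_i\le m^{-(H-1/2)}\beta_J$. Put $\alpha=1/(H-1/2)$, and let $m$ be the smaller of $\ell$ and the least power of two that is at least $\theta^{-\alpha}$. Then (12) holds with $\Gamma=2$.

In both cases, set

$$G=18\,\Gamma^2\,288^{2\alpha+2},\qquad R=8G.$$

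**Refinable samplers.** A *refinable sampler of cost $K\ge1$* for query $t$ consists of two procedures.

- DRAW takes an input $x_{1:t}$ and uses at most $K$ runs. It returns a record containing a trace $x$ that extends the input.
- REFINE takes a record and an integer $r\ge0$. Using fresh randomness and at most $KR^r$ runs, it returns a number $\lambda_r\ge0$.

We require a nonnegative function $\lambda$ of the record, which need not be computable, such that for every input and every bounded $f$,

$$\mathbb E[\lambda f(x)]=\pi_t(f),\qquad\|\lambda\|\le3,\qquad\|\lambda_r-\lambda\|\le2^{-r}.\tag{13}$$

The innermost query has such a sampler with $\lambda=\lambda_r=K=1$.

**Claim.** *A refinable sampler of cost $K$ for query $t$ yields one of cost $KR^{r_1}$ for query $s=t-\ell$, where $r_1$ is an absolute constant.*

To prove the claim, fix $x_{1:s}$. Consider the experiment that draws $x_{s+1:t}$ from the prior and then calls DRAW. All norms below are taken in this experiment, including any auxiliary randomness.

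Put $h_j=B_{j:t}(x)-1$. By (2) and (11), we have $|h_j|\le2$, and Lemma 1 applies with $\kappa=3$. In particular, $\|\mathcal T\|\le1/50$.

Let $v$ be as in Theorem 1 and put $Y=v\lambda$. By (13), $\mathbb E_t[h_jY]=(b_j-1)v$, so

$$v=1-\mathcal TY.\tag{14}$$

Since $\|Y\|\le3\|v\|$, this implies $\|v\|\le50/47$, $\|Y\|\le3.2$ and $\|v-1\|\le1$.

*Step 1: solving the linear equation.* We construct randomized functions $v_r(x_{1:t})$ that use at most $KR^r$ runs and satisfy $\|v_r-v\|\le2^{-r}$. Every evaluation uses fresh randomness. Take $v_0=1$.

Suppose $v_l$ is available for all $l<r$, and put $Y_l=v_l\lambda_l$. Given $x_{1:t}$, the variable $v_l$ is independent of the record and of $\lambda_l$. Since (13) holds for every input,

$$\|Y_l-Y\|\le\|(v_l-v)\lambda_l\|+\|v(\lambda_l-\lambda)\|\le6\cdot2^{-l}.\tag{15}$$

Let $\xi_l=Y_l-Y_{l-1}$, where both terms use the same prefix and record, and $Y_{-1}=0$. Then $\|\xi_l\|\le18\cdot2^{-l}$.

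For each $l<r$, set $\theta=4^{-(r-l)}/72$ and choose $i$ and $m$ by (12). At a given $x_{1:t}$, the value of $\mathcal T_i\xi_l$ is a signed sum of $2m$ conditional expectations. Estimate each of them by averaging $M=\lceil8m/\theta^2\rceil$ independent repetitions of the experiment, restarted from the relevant prefix of $x_{1:t}$. Call the resulting signed sum $\widehat T_l$.

Given $x_{1:t}$, the $2m$ sampling errors are independent and centered. Averaged over $x_{s+1:t}$, their total variance is at most $2m\cdot4\|\xi_l\|^2/M\le\theta^2\|\xi_l\|^2$. Adding the error from Lemma 1 gives

$$\|\widehat T_l-\mathcal T\xi_l\|\le2\theta\|\xi_l\|\le\tfrac12\,2^{-r}\,2^{-(r-l)}.$$

Define $v_r=1-\sum_{l<r}\widehat T_l$. Since $\sum_{l<r}\mathcal T\xi_l=\mathcal TY_{r-1}$, equations (14) and (15) give

$$\|v_r-v\|\le\tfrac12\,2^{-r}+\tfrac1{50}\cdot12\cdot2^{-r}\le2^{-r}.$$

One repetition at level $l$ needs two runs, one DRAW, two calls to REFINE, and evaluations of $v_l$ and $v_{l-1}$. It therefore costs at most $7KR^l$. The number of repetitions is

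$$2mM\le18\,\Gamma^2\theta^{-2\alpha-2}\le G^{r-l}.$$

The cost of $v_r$ is thus at most $7KR^r\sum_{k\ge1}8^{-k}=KR^r$. This completes the induction.

*Step 2: normalizing.* Let $z=\mathbb E[B_{s:t}Y]=\mathbb E_s[vb_s]$. Since $v$ is positive with mean one, $z\in[e^{-1},e]$.

For each $l\le r$, average $16^{r-l}$ independent copies of $B_{s:t}\xi_l$. Add these averages and clip the sum to $[1/3,3]$, obtaining $z_r$. This costs at most $14KR^r$ runs, and

$$\|z_r-z\|\le6e\,2^{-r}+\sum_{l\le r}18e\,2^{-l}4^{-(r-l)}\le42e\,2^{-r}.$$

A *candidate* is one outcome of the experiment. Its ideal and estimated weights are

$$\mu=B_{s:t}Y/z,\qquad\mu_r=B_{s:t}\max(Y_r,0)/z_r,$$

where $z_r$ is computed independently. By (5) and (13), $\mathbb E[\mu f(x)]=\pi_s(f)$. Also $\|\mu\|\le3.2e^2\le25$. Since $Y\ge0$,

$$|\mu_r-\mu|\le9|Y_r-Y|+27\,Y\,|z_r-z|.$$

By (15) and the independence of $Y$ and $z_r$, we get $\|\mu_r-\mu\|\le C_12^{-r}$ for an absolute constant $C_1$.

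*Step 3: resampling.* Fix an integer $r_0$ with $C_12^{-r_0}\le1/400$. The new DRAW generates $625$ independent candidates and computes their estimated weights $\mu^i_{r_0}$. It selects an index $I$ with probabilities

$$p_i=\frac1{1250}+\frac{\mu^i_{r_0}}{2\sum_j\mu^j_{r_0}},$$

or uniformly if the sum is zero. It records the selected candidate and $p_I$. The new weights are

$$\lambda'=\frac{\mu^I}{625\,p_I},\qquad\lambda'_r=\frac{\mu^I_{r+r_0}}{625\,p_I},$$

where REFINE computes the second numerator afresh.

Averaging over $I$ gives $\mathbb E[\lambda'f(x^I)]=\pi_s(f)$. From the definition of $p_i$, which in particular gives $625p_I\ge1/2$,

$$\lambda'\le\frac2{625}\sum_i\mu^i_{r_0}+2\max_i|\mu^i_{r_0}-\mu^i|.$$

The average of the $\mu^i$ has mean one and variance at most one. The maximum has norm at most $25/400$. Hence

$$\|\lambda'\|\le2\sqrt2+\tfrac2{400}+\tfrac{50}{400}<3.$$

To bound the refinement error, imagine refining all $625$ candidates afresh. Then $|\lambda'_r-\lambda'|\le2\max_i|\mu^i_{r+r_0}-\mu^i|$, whose norm is at most $\frac{50}{400}2^{-r}$. Thus (13) holds for query $s$.

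The new DRAW costs $O(KR^{r_0})$ and the new REFINE costs $O(KR^{r+r_0})$, with absolute implied constants. This proves the claim.

**The final estimate.** Applying the claim $n$ times gives a refinable sampler of cost $R^{r_1n}$ for query $0$. Take $r=\lceil\log_2(2/\varepsilon)\rceil$, and average $\lambda_rg(x)$ over $\lceil64/\varepsilon^2\rceil$ independent draws. The bias and the standard deviation are each at most $\varepsilon/2$. The total cost is

$$R^{O(1+N+\log(1/\varepsilon))}.$$

In general $R=O(D^2)$, while in the case $H>1/2$ it depends only on $H$. ∎

### A.4 PROOF OF THEOREM 3

Let the $x_k$ be independent fair signs, and assume that $N$ exceeds a large absolute constant. Let $\ell=2^J$ be the least power of two with $\ell\ge2200^2D/N$. Since $N\le12D$, we have $\ell<2\cdot2200^2D/N\le D$. Write $\beta=\beta_J$. By (7), $\beta\le\sqrt{\ell N/D}\le\beta+4$, so

$$2100\le\beta\le3200.$$

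**Separating the scales.** Let $\tilde\omega$ interpolate $\bar\omega$ linearly between the points $0,1,2,4,\dots,2^{J-1}$, and be constant thereafter. It is concave, nondecreasing and at most $\bar\omega$. Therefore

$$\tilde\omega(k)=\sum_{j=0}^{J-1}\gamma_j\min(1,k2^{-j}),\qquad\gamma_j\ge0,\quad\sum_j\gamma_j\le1,$$

where $\gamma_j2^{-j}$ is the drop in slope at $2^j$. Substituting this into the definition of $\beta$ and using $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$ gives

$$\beta\le6\sqrt\ell\sum_j\gamma_j2^{-j/2}.\tag{16}$$

**Statistics.** For an interval $I$ of indices, put $\vartheta=|I|^{-1/2}$ and

$$S_I=\sin\Big(\vartheta\sum_{i\in I}x_i\Big).$$

Expand $S_I$ in the orthonormal monomials $\prod_{i\in U}x_i$, for $U\subseteq I$. The coefficient is zero when $|U|$ is even. When $|U|$ is odd, it is

$$(-1)^{(|U|-1)/2}(\sin\vartheta)^{|U|}(\cos\vartheta)^{|I|-|U|}.$$

Its sign depends only on $|U|$. For $|U|=1$ it is at least $\vartheta/3$, because $\sin\vartheta\ge5\vartheta/6$ and $(\cos\vartheta)^{|I|}\ge1/2$. The operator $\Delta_k$ retains exactly the monomials whose largest index is $k$. Consequently, for $k\in I\subseteq I'$,

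$$\langle S_{I'},\Delta_kS_I\rangle\ge\frac1{9\sqrt{|I||I'|}}.\tag{17}$$

**One block.** Consider a block $(s,t]$ of length $\ell$. For each $j<J$, partition it into intervals $I=(a,a']$ of length $2^{j+1}$. Let $\Lambda_I$ be the tent function that equals one at the midpoint of $[a,a']$ and vanishes outside $(a,a')$. Then $\sum_k\Lambda_I(k)=|I|/2$. Put

$$G_k=\sum_{j<J}\gamma_j\sum_{|I|=2^{j+1}}\Lambda_I(k)S_I.$$

Let $\psi$ be a function of $x_{t+1:D}$ with $|\psi|\le1$. We say that the block *reads* $\psi$ if

$$w_k=A_k/A_{k+1}\quad(s\le k<t),\qquad A_k=1-\psi G_k/4.$$

Note that $A_s=A_t=1$.

Any concatenation of such blocks, followed by layers with $w_k=1$, has modulus $\omega$. Indeed, for fixed $j$ and $x$, the function $k\mapsto\psi\sum_I\Lambda_I(k)S_I$ is bounded by one and is $2^{-j}$-Lipschitz. This remains true across blocks, because it vanishes at their ends. Hence $|A_k-A_{k'}|\le\tilde\omega(|k-k'|)/2$. Since $B_{k:k'}=A_k/A_{k'}$ and $A_k\ge3/4$, (2) follows.

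Suppose that the law of $x_{t+1:D}$ under $\pi_t$ does not depend on the input, and that $\pi_t(\psi)=a\in[0,2^{-25}]$. Then $b_k=1-aG_k/4$, and (4) becomes

$$v=1+a\mathcal Sv,\qquad\mathcal Sv=\tfrac14\sum_k\Delta_k(G_kv).$$

This equation involves only the coins of the block. Since $B_{s:t}=1$, equation (5) shows that under $\pi_s$ these coins have density $v$. They are independent of $x_{t+1:D}$, whose law is unchanged. The law of $x_{s+1:D}$ under $\pi_s$ therefore again does not depend on the input. If $a=0$, then $v=1$.

Lemma 1 gives $\|\mathcal S\|\le\beta$, and so $\|v-1\|\le2a\beta$. Write $S=S_{(s,t]}$. By (17) and (16),

$$\langle S,\mathcal S1\rangle\ge\frac14\sum_j\gamma_j\,\frac\ell2\cdot\frac1{9\sqrt{\ell\,2^{j+1}}}\ge\frac\beta{432\sqrt2}\ge3.$$

Since $S$ has prior mean zero and $2a\beta^2\le1$,

$$\pi_s(S)=a\langle S,\mathcal S1\rangle+a\langle S,\mathcal S(v-1)\rangle\ge a(3-2a\beta^2)\ge2a.\tag{18}$$

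**The hard programs.** Let $n=\lfloor D/(4\ell)\rfloor$, and let $n_0$ be an absolute constant chosen below. For large $N$ we have $n_0\le n$. Use the first $(n+n_0)\ell\le D/2$ layers for blocks, and give the other layers likelihood one. For a hidden $y\in\{\pm1\}^n$, put

$$\psi_0=2^{-25}\,\mathbf 1\{x_{D-n+1:D}=y\}.$$

Number the blocks from the inside out. For $1\le i\le n$, block $i$ reads $\psi_{i-1}$, and $\psi_i$ is its statistic $S$, scaled to have mean $2^{-25-n+i}$. By (18), the scale factor lies in $(0,1]$. It does not depend on $y$.

The remaining $n_0$ blocks all read $\psi_n$. Under $\pi_0$, their statistics are independent and have means at least $2^{-24}$. Let $g=1$ if their average exceeds $2^{-25}$, and $g=-1$ otherwise.

The *null program* is identical, except that $\psi_0$ is replaced by zero. In it, all the statistics have mean zero. By Chebyshev's inequality, we can fix $n_0$ so that $\pi_0(g)\ge0.9$ for every $y$, while $\pi_0(g)\le-0.9$ in the null program.

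An estimator with root mean squared error at most $1/4$ has the correct sign with probability at least $0.92$ in each program. The program with hidden value $y$ and the null program give identical answers to all runs, except evaluations at traces ending in $y$. Coupling the two executions shows that, on the null program, the estimator evaluates such a trace with probability at least $0.84$.

Summing over $y$, its expected number of runs is at least $0.84\cdot2^n$. Finally, $n\ge N/(8\cdot2200^2)-1$. ∎

### A.5 PROOF OF COROLLARY 1

Put $k_0=DL^{-1/H}$. The terms of the sum in (7) are $LD^{-H}2^{j(H-1/2)}$ while $2^j\le k_0$, and $2^{-j/2}$ thereafter.

For $H>1/2$ and $1\le L\le D^H$, the sum is of order $k_0^{-1/2}$, so $N=\Theta(L^{1/H})$. For $H>1/2$ and $L<1$, monotonicity gives $N=O(1)$.

For fixed $L$ and $H=1/2$, there are $\Theta(\log D)$ terms equal to $L/\sqrt D$, so $N=\Theta(\log^2D)$. For $H<1/2$ the first term dominates, so $N=\Theta(D^{1-2H})$. Now apply Theorems 2 and 3. ∎

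### A.6 PROOF OF THEOREM 4

**Membership in promise-BPP.** For $H>1/2$, run the estimator of Theorem 2 with $\varepsilon=2^{-12}$. Its sign is correct with probability at least $15/16$. It uses a number of runs bounded in terms of $H$ and $L$. Apart from forming the products $B_{j:t}$, it performs a bounded number of arithmetic operations, comparisons and discrete draws on rationals. It can therefore be implemented in polynomial time. The bounded range of depths for which $\omega(1)>1$ is handled by enumeration.

**Membership in PSPACE.** Evaluate

$$Z_k=\mathbb E_k\Big[B_{k:D}\prod_{i>k}Z_i^{-1}\Big]$$

by recursively enumerating continuations. The recursion has depth at most $D$, and all summands are positive. Floating point numbers of polynomial length keep the error that each call adds to $\log Z_k$ below $\delta=2^{-2D-20}$. The accumulated errors satisfy $e_k\le\delta+\sum_{i>k}e_i$, so $\sum_ke_k\le2^D\delta$. One further enumeration gives $\pi_0(g)=\mathbb E_0[W_0g]$ accurately enough to determine its sign.

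**Hardness.** We reduce from the truth of a quantified Boolean formula $\mathsf Q_1u_1\cdots\mathsf Q_nu_n\,\Phi(u)$, which is PSPACE-complete (Stockmeyer and Meyer, 1973).

We build the program from the inside out, using only the two-layer coins of Section 3.1. All of them use the same $\eta\le1/8$, a power of two chosen at the end. Some coins represent the variables $u_i$.

At any stage, a *signal of amplitude $a$ and value $\chi$* is a function $\psi$ of the trace with $|\psi|\le1$ whose mean under the current outermost query is $a\chi$. Here $\chi\in\{\pm1\}$ may depend on the query's input only through the variables $u_i$. By (3), adding further coins other than the $u_i$ does not change this mean. This also ensures that the hypothesis of (3) holds for each coin below.

*Doubling a signal.* Let $a\le2^{-10}$, $d=32/\eta$ and $M=128/\eta^2$. Add coins $y_1,\dots,y_M$, with $y_1$ outermost. Let $U_i=y_1+\dots+y_i$. Let $\tau$ be the first $i$ with $|U_i|=d$, or $M$ if there is none. Coin $i$ uses $\varphi=\psi\,\mathbf 1\{\tau\ge i\}$.

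By (3), the coins form a random walk with drift $\nu=\eta a\chi$ until time $\tau$, and are fair afterwards. We have $M|\nu|\le d/2$. By Kolmogorov's inequality, the centered walk stays strictly within $d/2$ of zero for $M$ steps with probability at least $1-4M/d^2=1/2$. Hence $\mathbb E\tau\ge M/2$. By Wald's identity, $U_\tau/d\in[-1,1]$ has mean

$$a\chi\cdot\frac{\eta\,\mathbb E\tau}d,\qquad\text{where}\quad\frac{\eta\,\mathbb E\tau}d\ge2.$$

By symmetry, $\mathbb E\tau$ is the same for both values of $\chi$. It is rational, and dynamic programming computes it in time polynomial in $1/\eta$ and the bit length of $a$. Scaling down $U_\tau/d$ therefore gives a signal of amplitude exactly $2a$ and value $\chi$.

On every trace, any consecutive group of these coins contributes at most

$$2d|\nu|+M\nu^2\le65a\tag{19}$$

in magnitude to the log-density in (3). Here we used $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$.

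*Applying a quantifier.* Suppose $\psi$ has amplitude $a$, a power of two, and value $\chi(u_{1:i})$, with $+1$ meaning true. Add the coin $u_i$ with $\varphi=0$, so that it is fair. The mean of $\psi$ becomes $a\rho$, where $\rho\in\{-1,0,1\}$ is the average of $\chi$ over $u_i$.

Next add two coins $y,y'$, each with $\varphi=\psi$. They are independent with mean $\zeta\rho$, where $\zeta=\eta a$. The function

$$\psi'=\tfrac14\big(\zeta y\pm(yy'-\zeta^2)\big)$$

is bounded by one and has mean $\frac14\zeta^2\big(\rho\pm(\rho^2-1)\big)$. At $\rho=-1,0,1$, the last factor equals $-1,-1,1$ for the plus sign and $-1,1,1$ for the minus sign. The two signs therefore implement $\forall u_i$ and $\exists u_i$, respectively. After $\log_2(4/(\eta^2a))$ doublings, the amplitude is again $a$.

*Assembly.* Let $a$ be the largest power of two with $a\le2^{-10}/n$. Start from $\psi=a\Phi(u)$, regarding $\Phi$ as $\pm1$-valued. Apply the quantifiers in the order $\mathsf Q_n,\dots,\mathsf Q_1$. Then double until the amplitude is $2^{-10}$, and call the resulting signal $g$. We obtain $\pi_0(g)=2^{-10}$ if the formula is true and $\pi_0(g)=-2^{-10}$ otherwise.

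The construction uses $O(n\eta^{-2}\log(n/\eta))$ layers. Every product $B_{s:t}$ has at most two uncancelled factors, so $|\log B_{s:t}|\le4\eta$. Let $\eta$ be a power of two that is at most $\min(1/8,LD^{-H}/4)$ and within a constant factor of it. Then (2) holds, and the number of layers is $O(nD^{2H}\log D)$ for $D\ge n$. Since $H<1/2$, this is at most $D$ for some $D$ polynomial in $n$. We pad with innermost layers of likelihood one. All the circuits can be constructed in polynomial time.

*The posteriors stay close to the priors.* By (19), the doublings for one quantifier contribute at most $65a$ to the magnitude of the log-density, since their input amplitudes sum to less than $a$. The coins $y,y'$ contribute at most $4\zeta\le a$. The final doublings contribute at most $65\cdot2^{-10}$. Thus, at the outer layer of each pair,

$$|\log W_k|\le66na+65\cdot2^{-10}<\tfrac12.$$

At the inner layer of a pair, $W_{k+1}=W_{k+2}\,w_{k+1}/Z_{k+1}$, and $|\log(w_{k+1}/Z_{k+1})|\le4\eta\le1/2$. Hence $e^{-1}\le W_k\le e$ at every layer. ∎
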